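# The complexity of minimum-time and minimum-energy control with one bounded input and a horizon given in binary

Claude

*Autonomous unpublished manuscript*

**Abstract** Steering a linear system with $k$ states and one bounded input to a target in $T$ steps, with least energy, is a projection on the intersection of $k$ hyperplanes and a box in $\mathbb R^T$. We classify this problem, and the reachability problem that defines the minimum time, by the number of states and of nonreal eigenvalues. The system is rational and controllable, and the horizon and a tolerance on the input bound are given in binary. In discrete time, reachability is polynomial if the spectrum is real or $k=2$, and the optimal value of the projection is polynomial if the spectrum is real. In continuous time, reachability is polynomial if there is at most one pair of nonreal eigenvalues. We prove that all the remaining cases are #P-hard under Turing reductions. In particular, the projection is hard with two hyperplanes, and the minimum time is hard with three states in discrete time and four in continuous time. The minimum time is hard even for one explicit differential equation of order nine.

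**Keywords** Orthogonal projections · Time-optimal control · Convex programming · Counting complexity

**Mathematics Subject Classification** 90C60 · 49N05 · 93B03

## 1 Introduction

Santiago et al. (2019) project a point on two hyperplanes and a box in $\mathbb R^n$ with $O(n^2\log n)$ operations. They apply their method to the minimum-time centering of a cart, and they ask for an extension to more hyperplanes. When the hyperplanes are listed explicitly, efficient methods exist. Brucker (1984) treats one hyperplane in linear time, and Megiddo and Tamir (1993) do so for separable quadratic programs with a fixed number of equations.

In the control application, however, the hyperplanes are not listed. They are generated by a small matrix, and $n$ is a number of time steps, which can be exponential in the size of the data. A method that visits every variable is then only pseudopolynomial. The same holds for the linear programming approach to minimum time of Zadeh and Whalen (1962). The problem has been studied since Bellman et al. (1956), and its dual is a convex problem with only one variable per state [see Neustadt (1960)]. One might therefore expect a polynomial algorithm when the number of states is fixed.

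We show that the answer depends on the spectrum. Consider rational controllable systems with one input, $k$ states and $\nu$ conjugate pairs of nonreal eigenvalues, counted with multiplicity. Let the horizon and a relative tolerance $\epsilon$ on the input bound be written in binary. We prove the following classification.

| Problem | Polynomial time | #P-hard for each fixed $(k,\nu)$ with |
|---|---|---|
| Projection (optimal value), discrete time | $\nu=0$ | $\nu\ge1$ |
| Reachability, discrete time | $\nu=0$ or $k=2$ | $\nu\ge1$ and $k\ge3$ |
| Reachability, continuous time | $\nu\le1$ | $\nu\ge2$ |

The algorithms are polynomial in $k$ as well. Every case is solvable with a #P oracle, so the hard cases are Turing equivalent to #P. Reachability is also hard for two fixed systems, one with seven states in discrete time and one with nine states in continuous time. The hardness concerns exact or high-precision answers: for every system, we decide reachability in randomized time polynomial in the input length and $1/\epsilon$.

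The closest earlier work we know is that of Fijalkow et al. (2019). They relate reachability with an unbounded horizon and more general control sets to the Skolem and Positivity problems. We know of no earlier hardness result for a fixed number of states with only the constraint $|u|\le1$. Our reduction starts from the quadratic equations of Manders and Adleman (1978). The new observation is that the peaks of a slowly damped oscillation reproduce such an equation, so that a second difference of the support function of the reachable set counts its solutions.

Section 2 defines the problems and their duals. Section 3 gives the algorithms, and Sect. 4 the hardness proofs. Section 5 works through a small reduction. Section 6 applies the results to minimum time, the cart and the crane. Section 7 lists some open questions.

Throughout, poly denotes a polynomial in the input length and in the number $p$ of bits requested. To *evaluate* a number is to compute it with absolute error $2^{-p}$ in time poly on a Turing machine. We write $x_+=\max\{x,0\}$.

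## 2 The problem

Let $A\in\mathbb Q^{k\times k}$ and $g\in\mathbb Q^k$ be *controllable*, that is, let $g,Ag,\dots,A^{k-1}g$ be linearly independent. We consider
$$v(t+1)=Av(t)+g\,u(t)\qquad\text{or}\qquad \dot v=Av+g\,u,$$
with $v(0)=0$ and $|u|\le1$. Let $J=\{0,\dots,T-1\}$ in discrete time and $J=[0,T]$ in continuous time. Listing the controls in reverse order, the set of states reachable at time $T$ is
$$R(T)=\Big\{\sum_{t\in J}u_tA^tg:\ |u_t|\le1\Big\}\quad\text{or}\quad R(T)=\Big\{\int_J u(t)e^{tA}g\,dt:\ |u|\le1\Big\}.$$
This set is compact, convex and symmetric, and it increases with $T$. In discrete time, for a target $b$ and a bound $F>0$, let
$$(P)\qquad E_F(b):=\min\Big\{\tfrac12\sum_{t\in J}u_t^2:\ \sum_{t\in J}u_tA^tg=b,\ \ -F\le u_t\le F\Big\},$$
with value $+\infty$ if there is no feasible point.

The input of the next two problems is $A$, $g$, $b\in\mathbb Q^k$, $T>0$ and $\epsilon\in(0,1)$, all rational and in binary.

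- **Reach.** Answer yes if $b\in R(T)$, and no if $b\notin(1+\epsilon)R(T)$. Otherwise, either answer is allowed.
- **Project** (discrete time). Return $E\in\mathbb Q\cup\{+\infty\}$ with $E_{1+\epsilon}(b)-\epsilon\le E\le E_1(b)+\epsilon$.

Exact answers are valid answers, so our lower bounds also apply to the exact problems. In discrete time we assume $T\ge k$, since a shorter horizon gives an explicit linear or convex quadratic program.

A vector of multipliers $z\in\mathbb R^k$ defines the *switching function* $s_z(t)=z^{\top}A^tg$, or $s_z(t)=z^{\top}e^{tA}g$. By controllability, these functions form the whole solution space $V$ of the recurrence, or differential equation, whose characteristic polynomial is that of $A$. Let $\|s\|$ be the sum, or integral, of $|s|$ over $J$.

Put $\ell_b(s_z)=z^\top b$. If $b=\sum_{j<k}\beta_jA^jg$, then $\ell_b(s)$ equals $\sum_j\beta_js(j)$, or $\sum_j\beta_js^{(j)}(0)$. In discrete time we also put
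$$H_F(s):=\sum_{t\in J}\max_{|u|\le F}\big(u\,s(t)-\tfrac12u^2\big)=\tfrac12\sum_{t\in J}\Big(s(t)^2-(|s(t)|-F)_+^2\Big).\tag{1}$$

**Lemma 1** *Let $\gamma(b)=\max\{\ell_b(s):s\in V,\ \|s\|\le1\}$.*

1. *We have $\max_{b\in R(T)}z^\top b=\|s_z\|$. Moreover, $b\in F\cdot R(T)$ if and only if $\gamma(b)\le F$.*
2. *We have $\max_b\,(z^\top b-E_F(b))=H_F(s_z)$ and $E_F(b)=\sup_{s\in V}(\ell_b(s)-H_F(s))$.*

**Proof** In each assertion, the first identity follows by maximizing over each control separately. The rest follows from separation and from Fenchel duality for the closed convex function $E_F$. □

We use the following result of Yudin and Nemirovskii [see Grötschel et al. (1988), Sect. 4.3]. A *weak membership oracle* for a convex body $C$ receives a point and a number $\delta>0$. It asserts either that the point is within $\delta$ of $C$, or that the ball of radius $\delta$ around it is not contained in $C$.

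**Lemma 2** *Let $C$ contain a known ball of radius $2^{-\rm poly}$ and lie in a known ball of radius $2^{\rm poly}$. Given a weak membership oracle, the maximum of a linear function over $C$ can be evaluated. The same holds for a concave function that is finite on the whole space and can be evaluated.*

## 3 A polynomial algorithm

By Lemmas 1 and 2, it is enough to evaluate $\|s\|$ and $H_F(s)$ in well-conditioned coordinates.

### 3.1 Basic results

#### 3.1.1 A basis of $V$

We anchor each mode at the end of $J$ from which it decays. For an eigenvalue $\lambda$, and each $j\ge0$ smaller than its multiplicity, take
$$\begin{array}{lll}\text{discrete time:}&\binom tj\lambda^{t-j}\ \text{ if }|\lambda|\le1,&(T-1-t)^j\lambda^{t-T+1}\ \text{ otherwise;}\\[2pt] \text{continuous time:}&t^je^{\lambda t}\ \text{ if }\operatorname{Re}\lambda\le0,&(T-t)^je^{\lambda(t-T)}\ \text{ otherwise.}\end{array}$$
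Taking real and imaginary parts gives a basis $e_1,\dots,e_k$ of $V$. In this section, $s=\sum_i\alpha_ie_i$ is specified by a rational vector $\alpha$.

**Lemma 3** *The functions $e_i$ can be evaluated and are bounded by $2^{\rm poly}$ on $J$. In continuous time, this also holds for their first $k$ derivatives. Moreover, $\|s\|\ge2^{-\rm poly}\|\alpha\|_2$ and $\|s_z\|\ge2^{-\rm poly}\|z\|_2$.*

**Proof** The first claims hold because every exponential factor has modulus at most one on $J$.

The eigenvalues have modulus at most $2^{\rm poly}$, and distinct ones are at least $2^{-\rm poly}$ apart. Their confluent Vandermonde matrix therefore has an inverse of norm at most $2^{\rm poly}$. Call the *data* of $s$ at an end of $J$ its $k$ nearest values in discrete time, and its derivatives of order less than $k$ in continuous time. The coefficients of the modes anchored at that end are at most $2^{\rm poly}$ times these data. Inverting the controllability matrix bounds $z$ in the same way by the data at $0$.

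It remains to bound the data by $2^{\rm poly}\|s\|$, which is immediate in discrete time. In continuous time, let $\mu=\max_{j<k}h^j|s^{(j)}|$ at the end considered, for a small $h\le T$. On the adjacent interval of length $h$, the Taylor polynomial of degree $k-1$ has mean absolute value at least $2^{-\rm poly}\mu$. By the differential equation, $s$ differs from it by at most $h2^{\rm poly}\mu$. Neither exponent depends on $h$, so a suitable $h=2^{-\rm poly}$ gives the bound. □

We now partition $J$. The instants within distance $h$ of an end form two *outer pieces*. In discrete time we take $h=k$ and sum these pieces term by term. In continuous time we take $h=2^{-\rm poly}$ so small that, by Lemma 3, they can be neglected.

The other instants are grouped by the integer parts of the binary logarithms of their distances to the two ends. This gives poly many *inner pieces*. Each is an interval whose length is at most its distance to either end.

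#### 3.1.2 Evaluation of the dual functions

**Lemma 4** *Let $s$ involve only real eigenvalues. On each inner piece, $s$ is within $2^{-p}$ of a rational polynomial computable in time* poly. *In discrete time, even and odd instants are treated separately. Consequently, $\|s\|$ and $H_F(s)$ can be evaluated.*

**Proof** In discrete time, the modes of the eigenvalue $0$ vanish on the inner pieces, and fixing the parity removes the signs of negative eigenvalues. Each remaining mode is thus a polynomial times $e^{-\mu d}$, where $\mu\ge0$ and $d$ is the distance to the anchor. On a piece, $d\in[D,2D]$ for some $D$.

Choose $p'={\rm poly}$ large enough. If $\mu D>p'$, the mode is negligible. Otherwise, a Taylor polynomial of degree $O(p')$ approximates the exponential within $2^{-p'}$. We then round the coefficients.

For a rational polynomial $P$, isolate the real roots of $P$ and $P\pm F$. Between these roots, $|P|$ and the summand of (1) are polynomials, which can be summed or integrated in closed form. Both expressions are Lipschitz in the value of $P$, so the approximation error is multiplied by at most $T\max\{1,F\}$. □

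The next proof uses a folklore form of Euclid's algorithm for sums involving a floor function.

**Lemma 5** *In discrete time with $k=2$ and $\nu=1$, $\|s\|$ can be evaluated.*

**Proof** After reversing time if necessary, $|s(t)|=C\rho^t|\sin\pi(\theta t+\phi)|$ with $\rho\le1$. Only $\theta$ and $\phi$ modulo $1$ matter. With negligible error, we may assume $\theta=a/q$ and $\phi=r/q$ for integers $0\le a,r<q\le2^{\rm poly}$. Put $\kappa(t)=\lfloor(at+r)/q\rfloor$ and $\lambda=\rho e^{i\pi\theta}$. Then
$$|s(t)|=C\operatorname{Im}\big(e^{i\pi\phi}(-1)^{\kappa(t)}\lambda^t\big).$$
The sum $\sum_{t=1}^n(-1)^{\kappa(t)}\lambda^t$ is the upper right entry of
$$W(a,q,r,n;X,Y):=\prod_{t=1}^nY^{\kappa(t)-\kappa(t-1)}X,\qquad X=\begin{pmatrix}\lambda&\lambda\\0&1\end{pmatrix},\quad Y=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$

We compute $W$ recursively, for arbitrary matrices $X,Y$, any $a\ge0$ and $0\le r<q$.

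- If $a\ge q$, then $W=W(a\bmod q,q,r,n;Y^{\lfloor a/q\rfloor}X,Y)$.
- If $a<q$ and $m:=\kappa(n)=0$, then $W=X^n$.
- Otherwise, exactly $l(j)=\lfloor(qj-r-1)/a\rfloor$ factors $X$ precede the $j$th factor $Y$. Hence
$$W=X^{l(1)}\,Y\;W\big(q,a,(q-r-1)\bmod a,m-1;Y,X\big)\;X^{n-l(m)}.$$

The pair $(a,q)$ follows Euclid's algorithm. With repeated squaring, there are poly many multiplications. Every matrix encountered is a word of length at most $2^{\rm poly}$ in the two original matrices. Since $|\lambda|\le1$, its norm is at most $2^{\rm poly}$. Thus, poly bits of working precision suffice. □

**Lemma 6** *In continuous time with $\nu=1$, $\|s\|$ can be evaluated.*

**Proof** After an affine change of time, $s=s_0+s_1\cos2\pi t$, where $s_0$ and $s_1$ consist of real anchored modes. By the approximation in Lemma 4, it is enough to integrate $|P+Q\cos2\pi t|$ over an interval of length at most $2^{\rm poly}$. Here $P$ and $Q$ are rational polynomials of degree at most $D$, with $1\le D\le{\rm poly}$. After a negligible perturbation, $Q(Q-P)(Q+P)$ is not the zero polynomial. Let $\mathcal Z$ be the set of its complex roots, and define
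$$I(n)=\int_{-1/2}^{1/2}|P(n+\tau)+Q(n+\tau)\cos2\pi\tau|\,d\tau .$$
For any rational $n$, we can evaluate $I(n)$ by expanding the cosine and isolating roots. Incomplete periods at the ends are handled in the same way. It remains to sum $I(n)$ over a range of integers.

The $O(D^2)$ integers within distance $O(D)$ of $\mathcal Z$ are treated one at a time. Cover the others by intervals $[n_0-r,n_0+r]$ with $1\le r\le 2^{\rm poly}$ and $\operatorname{dist}(n_0,\mathcal Z)\ge10^4Dr$. Taking $r$ within a constant factor of its largest allowed value, we need $O(D)$ intervals for each root and each dyadic range of distances. There are thus poly many intervals.

We claim that $I$ extends from such an interval to a holomorphic function on $|n-n_0|<18r$, bounded by $2^{\rm poly}$. Let $G=-P/Q$. Factoring the polynomials shows that, on the disc of radius $20r$ about $n_0$, each of $1\pm G$ is within relative error $1/100$ of its value at $n_0$. If $|G(n_0)|>1$, the expression inside the absolute value has constant sign, and the claim follows.

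Otherwise, consider
$$\psi=\frac1{2\pi}\arccos G=\frac1\pi\arctan\sqrt{\frac{1-G}{1+G}}.$$
This function is holomorphic on the disc and stays within $1/100$ of $\psi(n_0)\in(0,\frac12)$. By Rouché's theorem, each of the equations $\tau=\psi(n\pm\tau)$ has a unique solution $\tau_\pm(n)$ with $|\tau-\psi(n_0)|<1$. This solution is simple, so it is holomorphic in $n$. For real $n$, the sign changes of the expression in $I(n)$ occur exactly at $-\tau_-(n)$ and $\tau_+(n)$. Therefore, with a fixed sign,
$$I(n)=\pm\Big(2\int_{-\tau_-(n)}^{\tau_+(n)}-\int_{-1/2}^{1/2}\Big)\big(P(n+\tau)+Q(n+\tau)\cos2\pi\tau\big)\,d\tau,$$
which proves the claim.

Interpolate $I$ at $m$ equally spaced points of $[n_0-r,n_0+r]$. Hermite's remainder formula on the circle of radius $17r$ bounds the error by $2^{\rm poly}8^{-m}$. Errors in the interpolated values are amplified by at most $2^{O(m)}$. We take $m={\rm poly}$ and sum the interpolating polynomial in closed form over the integers assigned to this interval. □

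### 3.2 The algorithm

**Algorithm 1** ReachProject

1. Input: $A,g,b,T,\epsilon$.
2. Compute the basis $e_1,\dots,e_k$ and the numbers $\ell_b(e_i)$.
3. Compute $\hat\gamma$ within $\epsilon/8$ of $\gamma(b)$, applying Lemma 2 to $\{\alpha:\|\sum_i\alpha_ie_i\|\le1\}$.
4. For Reach, return yes if $\hat\gamma\le1+\epsilon/4$, and no otherwise.
5. For Project, return $+\infty$ if $\hat\gamma>1+\epsilon/4$. Otherwise, return the maximum of $\ell_b-H_{1+\epsilon}$ within $\epsilon$, using Lemma 2.

**Theorem 7** *Algorithm 1 solves in polynomial time:*

1. *Project, if $\nu=0$;*
2. *Reach in discrete time, if $\nu=0$ or $k=2$;*
3. *Reach in continuous time, if $\nu\le1$.*

*With a #P oracle, it solves these three problems in polynomial time for every controllable system.*

**Proof** By Lemma 3, the body in Line 3 satisfies the hypotheses of Lemma 2. Evaluating $\|s\|$ provides its weak membership oracle. Line 4 and the answer $+\infty$ are correct by Lemma 1.

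In the remaining case, $\gamma(b)\le1+\epsilon/2$. For $F=1+\epsilon$ we have $H_F(s)\ge F\|s\|-TF^2/2$, and so
$$\ell_b(s)-H_F(s)\le2T-\tfrac\epsilon2\|s\|.$$
The maximum is thus attained where $\|s\|\le4T/\epsilon$, which lies in a known ball of radius $2^{\rm poly}$. By Lemma 1, it equals $E_{1+\epsilon}(b)\le E_1(b)$, so Line 5 is correct.

Lemmas 4–6 supply the evaluations in the three cases listed. In general, $\|s\|$ and $H_F(s)$ are approximated by sums of $2^{\rm poly}$ nonnegative dyadic numbers, each computable in polynomial time. In continuous time these are Riemann sums. A #P oracle computes such sums. □

Low precision is easy for every spectrum. Inequality (2) below uses the shift argument of Borwein and Erdélyi (2000). Chen and Price (2019) use related bounds to sample sums of exponentials.

**Theorem 8** *For every controllable system, in discrete or continuous time, Reach can be solved with probability at least $0.99$ in time polynomial in the input length and $1/\epsilon$.*

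**Proof** Let $t$ belong to an inner piece of length $l$. We claim that
$$l\,|s(t)|\le k\|s\|\qquad\text{for all }s\in V.\tag{2}$$
Restrict $V$ to $[0,l)$, with the $L^1$ norm $\|\cdot\|_l$. Choose an Auerbach basis $(f_i)$, that is, unit vectors whose coordinate functionals have norm one. Then $|s(\tau)|\le\|s\|_l\sum_i|f_i(\tau)|$. By averaging, some $\tau\in[0,l)$ has $\sum_i|f_i(\tau)|\le k/l$. Apply this to $s(\cdot+t-\tau)\in V$. The shifted window lies in $J$, which gives (2).

Estimate the contribution of each inner piece by the mean of $l|s(t)|$ over $m$ uniformly chosen instants. By (2), each sample lies in $[0,k\|s\|]$. Take an $\epsilon'$-net of the unit sphere of $V$ with at most $(3/\epsilon')^k$ points. By Hoeffding's inequality, $m={\rm poly}/\epsilon'^2$ samples make the total error at most $\epsilon'$ on the whole net, with probability at least $0.99$.

The estimate is a seminorm, so it is then within a factor $1\pm O(\epsilon')$ of $\|\cdot\|$ on all of $V$. By Lemma 3, continuous instants can be rounded to poly bits. Run Lines 2–4 with this estimate, for $\epsilon'$ a small constant multiple of $\epsilon$. □

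## 4 A #P-hardness proof

Here we use Lemma 2 in the other direction, from membership in $R(T)$ to its support function. All reductions are polynomial-time Turing reductions.

### 4.1 Basic results

#### 4.1.1 Integer points on a parabola

For integers $2\le a\le c$, with $c$ not a square, let $Z$ be the number of integer solutions of
$$x^2+ay=c,\qquad y\ge0.\tag{3}$$
Each solution has $|x|\le\sqrt c$ and $1\le y\le c/2$. The construction below is that of Manders and Adleman (1978). We include it in order to keep track of the number of solutions.

**Lemma 9** *Computing $Z$ is #P-hard.*

**Proof** It is #P-hard to count the subsets of positive integers $w_1,\dots,w_m$ with a given sum $W$ [see Simon (1977)]. These subsets correspond to the vectors $\sigma\in\{\pm1\}^m$ with $\sum_i\sigma_iw_i=\tau$, where $\tau=2W-\sum_iw_i$. We may assume $\tau\neq0$, by appending the item $W+1$ if necessary.

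Let $\pi_0$ be the least odd prime not dividing $\tau$, and let $\pi_1,\dots,\pi_m$ be the $m$ least other odd primes. Let $q$ be the least power of $\pi_0$ above $|\tau|+\sum_iw_i$. Let $p_i$ be the least power of $\pi_i$ above $8mq$, and put $P=\prod_{i=1}^mp_i$.

Choose $k_i\in[1,2q]$, not divisible by $\pi_i$, such that $\theta_i:=k_iP/p_i\equiv w_i\pmod q$. This is possible because the two candidates differ by $q$. Then $X:=\sum_i\theta_i<P/4$, and $X\equiv\theta_i$ is a unit modulo $p_i$.

The square of a unit modulo an odd prime power has exactly two square roots. Hence $x^2\equiv X^2\pmod P$ if and only if $x\equiv\sum_i\sigma_i\theta_i\pmod P$ for some $\sigma$, which is unique. If also $|x|\le3P/4$, then $x=\sum_i\sigma_i\theta_i$. For such an $x$, the congruence $x^2\equiv\tau^2\pmod q$ holds exactly when $\sum_i\sigma_iw_i=\pm\tau$.

Set $a=Pq<P^2/8$. Let $c\in[P^2/4,P^2/4+a)$ be congruent to $X^2$ modulo $P$ and to $\tau^2$ modulo $q$. Since $P/4<\sqrt c<3P/4$, the number $Z$ is twice the number of subsets. All solutions have $|x|<P/4$, so $c$ is not a square. □

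**Lemma 10** *Suppose that $A^t$, or $e^{tA}$, has norm at most $2^{\rm poly}$ on $J$. With an oracle for Reach for this system, $\|s_z\|$ can be evaluated for rational $z$. With an oracle for Project, $H_F(s_z)$ can be evaluated for rational $z$ and $F>0$.*

**Proof** By the hypothesis and Lemmas 1 and 3, $R(T)$ lies between balls of radii $2^{-\rm poly}$ and $2^{\rm poly}$ about the origin. For small $\epsilon$, Reach is a weak membership oracle for it. Lemmas 1 and 2 give the first claim.

For the second, consider $C=\{(b,e):E_1(b)\le e\le T\}$, which contains $R(T)\times[T/2,T]$. Given $(b,e)$ with $e\le T$, let $E$ be the answer of Project. If $E>e+\epsilon$, then $(b,e)\notin C$. Otherwise $E_{1+\epsilon}(b)\le e+2\epsilon$, and scaling the controls shows that
$$\big(b/(1+\epsilon),\ \min\{e+2\epsilon,T\}\big)\in C.$$
This gives a weak membership oracle. Maximizing $z^\top b-e$ over $C$ yields $H_1(s_z)$, and $H_F(s)=F^2H_1(s/F)$. □

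#### 4.1.2 Switching functions that encode the parabola

We may assume that $c$ exceeds any given constant. The constants in $O(\cdot)$ do not depend on $a$ or $c$. Put
$$\delta=c^{-20},\qquad\eta=\delta^2=c^{-40}.$$

For $M\in\{c^{50},c^{50}+\frac12\}$ and $\omega\in\{\pi/M,2\pi/M\}$, let
$$K=2/\omega^2,\qquad\rho=e^{-a/(KM)},\qquad T=Mc.$$
Write a real $t\in[-1,T+1]$ as $t=My+x$, with $y$ an integer and $-M/2\le x<M/2$. Define
$$f(t)=K-c-K\rho^t\cos\omega x.\tag{4}$$

**Lemma 11** *If $|x|\le2c$, then $|f(t)-(x^2+ay-c)|\le\eta$. If $|x|\ge c$, then $f(t)\ge x^2/3$. Both estimates also hold for*
$$\tilde f(t)=K(1-\cos\omega x)+at/M-c.\tag{5}$$

**Proof** We have $f=K\rho^t(1-\cos\omega x)+K(1-\rho^t)-c$. Since $K=\Theta(M^2)$ and $a|t|/M=O(c^2)$,
$$\rho^t=1+O(c^2/M^2),\qquad K(1-\rho^t)=at/M+O(c^4/M^2).$$
For $|x|\le2c$, we have $K(1-\cos\omega x)=x^2+O(c^4/M^2)$ and $at/M=ay+O(c^2/M)$. This proves the first estimate.

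For the second, $|\omega x|\le\pi$ gives $K(1-\cos\omega x)\ge4x^2/\pi^2$. Hence $f\ge0.4x^2-c-1\ge x^2/3$. The same computations apply to $\tilde f$. □

The frequency in Lemma 11 depends on $c$. At the price of more modes, it can be fixed. Let $\theta$ be $\sqrt2$ or $\frac1{2\pi}\arg(3+4i)$. In both cases there is a constant $C$ such that $q\theta$ is at distance at least $q^{-C}$ from $\mathbb Z$ for every integer $q\ge2$. In the first case this is Liouville's inequality. In the second it follows from Baker (1975, Theorem 3.1), since $(3+4i)/5$ is not a root of unity.

**Lemma 12** *In polynomial time, we can find an integer $T=c^{O(1)}$ and a linear combination $\hat f$ of*
$$1,\quad t,\quad t^2,\quad\cos2\pi\theta t,\quad\sin2\pi\theta t,\quad t\sin2\pi\theta t,$$
*with coefficients bounded by $c^{O(1)}$, having the following properties. We have $\hat f(t)\ge1$ at all but $O(c^6)$ integers $t\in[0,T]$. At the others, $\hat f(t)$ is within $\eta$ of an integer. That integer is zero for exactly $Z$ values of $t$, all in $(0,T)$.*

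**Proof** Consider the lattice $\{(t,\theta t-m):t,m\in\mathbb Z\}$. Let $q$ be the first denominator of a convergent of $\theta$ with $q\ge c^{30}$. By the inequality above, $q=c^{O(1)}$. This convergent and the previous one give a lattice basis $(q',\xi'),(q,\xi'')$ with $0<q'<q$ and $|\xi'|,|\xi''|\le1/q$. We use the basis
$$(q_1,\xi_1)=(q',\xi'),\qquad(q_2,\xi_2)=(q+cq',\ \xi''+c\xi'),$$
and set $T=cq_2$. Then $q_2\ge cq_1$, and $|\xi_it|\le4c^3$ on $[0,T]$. The coordinates of a point $(t,\xi)$ in this basis are
$$x=\pm(\xi_2t-q_2\xi),\qquad y=\pm(q_1\xi-\xi_1t),$$
where the sign is that of the determinant.

Expand $\Pi(t,\xi)=x^2+ay-c$ as a polynomial in $t$ and $\xi$. To obtain $\hat f$, replace $\xi^2$ by $\sin^2(\pi\theta t)/\pi^2$, and replace $\xi$ in the terms linear in $\xi$ by $\sin(2\pi\theta t)/(2\pi)$. The result has the required form.

For an integer $t\in[0,T]$, take the lattice point $(t,\xi)$ with $|\xi|\le\frac12$. Put $r=q_2|\sin\pi\xi|/\pi$, so that $\frac2\pi q_2|\xi|\le r\le q_2|\xi|$. If $r\ge20c^3$, then
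$$\hat f(t)\ge r^2-8c^3r-cr-4c^4-c\ge r^2/2\ge1.$$
Otherwise $q_2|\xi|=O(c^3)$. Then $x,y=O(c^3)$, which leaves $O(c^6)$ values of $t$. For these,
$$|\hat f(t)-\Pi(t,\xi)|=O(q_2^2\xi^4+c^3q_2|\xi|^3)=O(c^{12}/q^2)\le\eta,$$
and $\Pi(t,\xi)$ is an integer.

A solution of (3) gives a lattice point with $0<t=xq_1+yq_2<T$ and $|\xi|\le c^2/q$. Thus $r\le2c^3$, and distinct solutions give distinct values of $t$. Any other integer zero of $x^2+ay-c$ has $y\le-1$ and $|x|\le\sqrt{2c|y|}<c|y|$. It therefore has $t<0$. □

In continuous time, the peaks of a second oscillation play the role of the integer instants. The next lemma gives the contribution of one peak.

**Lemma 13** *Let $B\ge1$ and $\Lambda\ge B/\eta$, and let $m$ be an integer with $|m|\le B$. Let $\varphi$ and $e$ be continuous on $[-\frac12,\frac12]$, with $|\varphi|\le B$ and $|e|\le1$. Suppose that $\varphi=m+O(\eta)$ and $|e|=1-O(\eta)$ for $|\tau|\le\sqrt{B/\Lambda}$. Then*
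$$\pi\sqrt{2\Lambda}\int_{-1/2}^{1/2}\Big(\delta|e|-\big|\varphi-\Lambda(1-\cos2\pi\tau)\big|\Big)_+d\tau=\begin{cases}\frac43\delta^{3/2}+O(\eta),&m=0,\\ O(\eta),&m\ne0.\end{cases}$$

**Proof** Put $\sigma=\sqrt{2\Lambda}\sin\pi\tau$, so that $\sigma^2=\Lambda(1-\cos2\pi\tau)\ge8\Lambda\tau^2$. For $|\tau|>\sqrt{B/\Lambda}$, both the integrand and $(\delta-|m-\sigma^2|)_+$ vanish. In the remaining range they differ by $O(\eta)$, and $d\sigma=\pi\sqrt{2\Lambda}\,(1-O(\eta))\,d\tau$. Both are supported where $|m-\sigma^2|\le2\delta$, a set of $\sigma$ of length $O(1)$.

The left side is therefore $\int_{\mathbb R}(\delta-|m-\sigma^2|)_+\,d\sigma+O(\eta)$. This integral equals $\frac43\delta^{3/2}$ if $m=0$, and it is $O(\delta^2)$ otherwise. □

### 4.2 The reduction

We use the identity
$$\|s+e\|+\|s-e\|-2\|s\|=2\,\big\|(|e|-|s|)_+\big\|.\tag{6}$$

All horizons and coefficients below are bounded by $c^{O(1)}$, and no mode grows faster than $t^2$. We may thus round the eigenvalues to Gaussian rationals, and the other parameters to rationals, with $O(\log c)$ bits. This changes each quantity we compute by less than any prescribed negative power of $c$, and it preserves the hypothesis of Lemma 10. We therefore argue with the unrounded parameters.

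Distinct eigenvalues are realized by a controllable system with diagonal blocks of order one or two. Adding further distinct stable eigenvalues only enlarges $V$. It is hence enough to treat the smallest cases.

**Theorem 14** *Fix $k$ and $\nu$ with $2\le2\nu\le k$. For discrete-time systems with these parameters, Project is #P-hard. If $k\ge3$, Reach is #P-hard as well.*

**Proof** Take $M=c^{50}$. Integer instants then have integer $x$ and $y$, and every solution of (3) corresponds to an instant of $J$. By Lemma 11, $|f(t)|\le\eta$ for exactly $Z$ instants, and $|f(t)|>\frac12$ for all the others. Note also that $Z\le c$.

For Reach, take $\omega=2\pi/M$. Then $f(t)=K-c-K\rho^t\cos\omega t$. Both $f$ and the constants belong to $V$ when the eigenvalues include $1$ and $\rho e^{\pm i\omega}$. By (6),
$$\|f+\tfrac12\|+\|f-\tfrac12\|-2\|f\|=\sum_{t\in J}(1-2|f(t)|)_+=Z+O(c\eta).\tag{7}$$
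Lemma 10 evaluates the left side, and rounding gives $Z$. This covers $k>2\nu$. If $k=2\nu\ge4$, replace the eigenvalue $1$ by the pair $1\pm ic^{-C}$, with $C$ a large constant. The function $\operatorname{Re}(1+ic^{-C})^t$ then replaces the constant $1$ with negligible error.

For Project, take $\omega=\pi/M$ and the two eigenvalues $\rho e^{\pm i\omega}$. The function $s(t)=K\rho^t\cos\omega t$ belongs to $V$, and $|s(t)|=K-c-f(t)$. Put $F_j=K-c-\frac12+\frac j3$. By (1),
$$-2\sum_{j=0}^3(-1)^j\binom3jH_{F_j}(s)=\sum_{t\in J}\Phi(-f(t)),\qquad\Phi(w)=\sum_{j=0}^3(-1)^j\binom3j\Big(w+\frac12-\frac j3\Big)_+^2.$$
The function $\Phi$ is Lipschitz, vanishes for $|w|\ge\frac12$, and has $\Phi(0)=\frac16$. The sum is therefore $Z/6+O(c\eta)$. Lemmas 9 and 10 complete the proof. □

**Theorem 15** *Fix $k$ and $\nu$ with $4\le2\nu\le k$. For continuous-time systems with these parameters, Reach is #P-hard.*

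**Proof** Take $M=c^{50}+\frac12$, $\omega=\pi/M$ and $\Lambda=K-c$. With the eigenvalues $\pm2\pi i$ and $\log\rho\pm i\omega$, the space $V$ contains
$$e(t)=\cos2\pi t,\qquad s(t)=\Lambda\cos2\pi t-K\rho^t\cos\omega t.$$
Since $2M$ is odd, for $t=My+x$ we have
$$(-1)^ys(t)=\Lambda\cos2\pi x-K\rho^t\cos\omega x=f(t)-\Lambda(1-\cos2\pi x).\tag{8}$$
By (6) and Lemma 10, we can evaluate
$$S=\pi\sqrt{2\Lambda}\int_0^T(\delta|e|-|s|)_+\,dt.$$

First consider $|x|\le c+\frac12$. This region consists of $O(c^2)$ cells $x=j+\tau$, with $y$ and the integer $j$ fixed and $|\tau|\le\frac12$. By Lemma 11, Lemma 13 applies to each cell with $\varphi=f$, $B=3c^2$ and $m=j^2+ay-c$, because $\sqrt{B/\Lambda}=O(c^{-49})$. The two cells cut by the ends of $J$ have $m\ne0$. This region contributes $\frac43\delta^{3/2}Z+O(c^2\eta)$ to $S$.

Now let $|x|\ge c+\frac12$ and $|s(t)|\le\delta$. From (8), Lemma 11 and $\cos\omega x\ge0$, we obtain
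$$\Lambda(1-\cos2\pi x)\ge x^2/4,\qquad\Lambda\cos2\pi x\ge-\delta.$$
Hence $\sin^22\pi x\ge x^2/(8\Lambda)$. The derivative of the first term of $s$ thus has modulus at least $2\sqrt\Lambda|x|$. The derivative of the second has modulus at most $2|x|+1$. It follows that $|s'(t)|\ge\sqrt\Lambda|x|$, and that $s'(t)$ has the sign of $-\sin2\pi t$.

Consequently, for fixed $y$ and $x$ between consecutive multiples of $\frac12$, the function $s$ takes each value of $[-\delta,\delta]$ at most once. The set where $|s|\le\delta$ in such an interval has length $O(\delta/(\sqrt\Lambda|x|))$. Summing over the intervals and over $y$, this region contributes $O(\delta^2c\log M)$ to $S$.

Altogether, $S=\frac43c^{-30}Z+O(c^{-38})$, which determines $Z$. □

**Theorem 16** *Reach is #P-hard for each of the following fixed systems, so that only $b$, $T$ and $\epsilon$ vary:*

1. *any rational controllable discrete-time system with characteristic polynomial $(\lambda-1)^3(\lambda^2-\frac65\lambda+1)^2$;*
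2. *the equation $D^3(D^2+1)(D^2+2)^2w=u$, with $D=d/dt$ and state $(w,Dw,\dots,D^8w)$.*

**Proof** In both cases, $A^t$ or $e^{tA}$ grows polynomially in $t$, so Lemma 10 applies.

For Assertion 1, take $\theta=\frac1{2\pi}\arg(3+4i)$ in Lemma 12. Then $\hat f$ and the constants belong to $V$, and (7) holds with $\hat f$ in place of $f$.

For Assertion 2, take $\theta=\sqrt2$ and measure time in units of $2\pi$, which rescales all norms by a known factor. Choose $B=c^{O(1)}$ larger than $1+|\hat f|$ and $|\hat f'|$ on $[-1,T+1]$, and put $\Lambda=B^3/\eta^2$. The space $V$ contains
$$e=1,\qquad s=\hat f+\Lambda(1-\cos2\pi t).$$

Consider the cell $t=n+\tau$, $|\tau|\le\frac12$, around an integer $n\in[0,T]$. For $|\tau|\le\sqrt{B/\Lambda}=\eta/B$, we have $|\hat f(t)-\hat f(n)|\le\eta$. For larger $|\tau|$, we have $s\ge7B$. Hence $(\delta-|s|)_+$ vanishes on the cells with $\hat f(n)\ge1$. Lemma 13, with $\varphi=-\hat f$, applies to the $O(c^6)$ other cells. Therefore
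$$\pi\sqrt{2\Lambda}\int_0^T(\delta-|s|)_+\,dt=\tfrac43c^{-30}Z+O(c^{-34}).$$
By (6) and Lemma 10, this determines $Z$. □

## 5 An example

The exponents in Sect. 4 are generous, and much smaller numbers already show how the reduction works. The equation $x^2+5y=26$, $y\ge0$, has the four solutions $(\pm1,5)$ and $(\pm4,2)$. Take $M=1000$, $\omega=2\pi/M$ and $T=26000$ in (5):
$$\tilde f(t)=\frac{10^6}{2\pi^2}\Big(1-\cos\frac{2\pi t}{1000}\Big)+\frac t{200}-26.$$

For $t=1000y+x$ with $|x|\le8$, this is within $0.06$ of $x^2+5y-26$. For $|x|\ge9$, it exceeds $6$. Only four instants thus have $|\tilde f(t)|<\frac12$:

| $t$ | 1996 | 2004 | 4999 | 5001 |
|---|---|---|---|---|
| $\tilde f(t)$ | $-0.0208$ | $0.0192$ | $-0.0050$ | $0.0050$ |

The second difference in (7) is $4-2(0.05)=3.9$, which rounds to the number of solutions. It uses three values of the support function of a reachable set in $\mathbb R^4$.

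## 6 Application

**Minimum time.** For $b\neq0$, let $T^*(b)$ be the least $T$ with $b\in R(T)$, or $+\infty$ if there is none. Bringing a state to the origin is the same problem for $(-A,g)$ in continuous time. In discrete time with $A$ invertible, it is the same problem for $(A^{-1},A^{-1}g)$. These changes preserve $k$ and $\nu$.

**Corollary 17**

1. *In the polynomial cases of Reach in Theorem 7, let a deadline $T$ and a tolerance $\epsilon$ be given. In polynomial time, we can either certify $T^*(b)>T$ or find $T_1<T_2\le T$ with $b\notin R(T_1)$ and $b\in(1+\epsilon)R(T_2)$. Here $T_2-T_1=1$ in discrete time, and $T_2-T_1\le2^{-p}$ in continuous time.*
2. *In the hard cases of Reach in Theorems 14–16, it is #P-hard to compute $\min\{T^*(b),T\}$ exactly in discrete time, or to evaluate it in continuous time.*

**Proof** Assertion 1 follows by bisection with Algorithm 1.

For Assertion 2, compute $\min\{T^*(b),T+1\}$. In discrete time, this decides whether $b\in R(T)$. In continuous time, compute it within $h$, and answer yes if the result is at most $T+h$. Every $b\in R(T)$ is accepted, and every accepted $b$ lies in $R(T+2h)$. For our instances, $R(T)$ contains a ball of radius $2^{-\rm poly}$ about the origin, and $\|e^{tA}\|\le2^{\rm poly}$ on $[0,T+1]$. Thus $R(T+2h)\subseteq(1+\epsilon)R(T)$ for a suitable $h=2^{-\rm poly}$, and Reach is solved. □

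**The cart.** The two equations in the cart-centering model of Santiago et al. (2019) have coefficients spanning the functions $1$ and $t$. Up to row operations and a factor in the objective, the model is $(P)$ for a Jordan block with eigenvalue $1$. Algorithm 1 solves both Reach and Project for it in time polynomial in the logarithm of the number of steps and in $\log(1/\epsilon)$. If the cart is replaced by a damped oscillator whose parameters are part of the input, there are still two hyperplanes. Reach remains polynomial, but Project is #P-hard by Theorem 14.

**The crane.** Attach a linearized pendulum to the cart:
$$\ddot w=u,\qquad\ddot\phi=-\phi+u,\qquad|u|\le1.$$
This system has $k=4$ and $\nu=1$, so Reach is polynomial in continuous time.

Now hold the force constant on intervals of length $\omega\in(0,\pi)$. The sampled system is controllable, with eigenvalues $1,1,e^{\pm i\omega}$. It is rational in suitable coordinates when $e^{i\omega}$ is a rational point of the unit circle. Such points approximate any angle efficiently, through the tangent of the half angle. For $\omega=2\pi/M$, the space $V$ contains the constants and the function (5), so (7) applies. Hence the minimum time of the sampled crane is #P-hard when the sampling angle is part of the input.

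## 7 Concluding remarks and future work

For rational controllable systems with one input, and with the horizon and tolerance in binary, we determined the complexity of reachability and of the discrete minimum-energy projection for every number of states and of nonreal eigenvalues. Unless #P can be computed in polynomial time, the projection on two hyperplanes and a box generated by such a system has no algorithm polynomial in the length of this description. The results are worst-case statements, and we report no numerical experiments.

Our algorithms allow a tolerance on the input bound. We do not know whether the same cases remain polynomial for $\epsilon=0$. Another open problem is to classify individual systems. In Theorems 14 and 15 the frequencies are part of the input, while the fixed systems of Theorem 16 have seven and nine states. The crane with one fixed sampling angle that is not a rational multiple of $\pi$ is a natural first case.
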